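# Monotone chaining gives an elementary proof of the convergence rate of least-squares mutual information

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Least-Squares Mutual Information (LSMI) estimates the ratio of a joint density to the product of its marginals. Suzuki, Sugiyama, Kanamori and Sese stated a non-parametric convergence rate for this estimator. The standard argument for such rates depends on a bracketing inequality for empirical processes, whose proof uses adaptive truncation.

**Results:** We prove the rate from first principles. The assumptions are that the model contains the true ratio, the penalty dominates the supremum norm, and the bracketing entropy has exponent $0<\gamma<2$. We approximate the loss from below by an increasing sequence. The increments are non-negative and only their lower tails matter, so adaptive truncation is unnecessary. The original condition on the penalty is printed without an absolute value. We show that for signed models the theorem is false under that literal condition, although the rate still holds for the positive part of the estimator.

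**Conclusion:** Under these assumptions, the LSMI rate follows from one exponential-moment estimate, union bounds and a geometric series. No result of empirical process theory is needed.

## Background

Suzuki et al. [1] introduced LSMI to measure dependence between gene expression and gene function. Their Theorem 1 concerns a penalized least-squares estimator of the density ratio. It states that the $L_2$ error is $O_p(\lambda_n^{1/2})$ when the regularization parameter $\lambda_n$ tends to zero more slowly than $n^{-2/(2+\gamma)}$, where $\gamma$ is the bracketing exponent of the model. Their paper omits the proof.

The established approach to theorems of this kind follows van de Geer [2]. Nguyen, Wainwright and Jordan [3] carry it out for density ratios under the Kullback–Leibler loss, and Kanamori, Suzuki and Sugiyama [4] give a least-squares counterpart for two samples. Further convergence analysis of LSMI appears in [5]. Most of the work in this approach lies in a uniform bound on the increments of an empirical process. An $L_2$ bracket can be narrow on average but wide at some points, so Bernstein's inequality is too weak at fine scales. The usual remedy is to truncate the chain adaptively at each scale [6–8].

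In this paper, we show that this remedy can be dropped. The proof consists of two short lemmas and their application to the loss, all given in full. It also yields a finite-sample bound.

## Results

### Approach – approximation from below

To analyze a minimizer, it suffices to show that no empirical excess loss falls far below its expectation. We write each excess loss as a coarse lower approximation plus successive non-negative corrections. A non-negative random variable has a sub-Gaussian lower tail governed by its second moment, however large its values may be. Thus the $L_2$ size of a correction, which is what bracketing controls, is the only information needed about it.

### Setting

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent samples with density $p_{xy}$ and marginal densities $p_x,p_y$. Put $w=p_{xy}/(p_xp_y)$, and write $\|\cdot\|_2$ for the norm of $L_2(p_xp_y)$. Let $\mathcal G$ be a class of measurable real functions with a penalty $R:\mathcal G\to[0,\infty)$. Define

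$$
\hat J(g)=\frac1{2n^2}\sum_{i,j=1}^n g(x_i,y_j)^2-\frac1n\sum_{i=1}^n g(x_i,y_i),
\qquad
\hat w\in\operatorname*{argmin}_{g\in\mathcal G}\big[\hat J(g)+\lambda_nR(g)^2\big].
$$

As in [1], a minimizer is taken to exist.

A bracket $[a,b]$ is the set of functions lying pointwise between measurable functions $a$ and $b$. Its width is $\|b-a\|_2$. With $\mathcal G_M=\{g\in\mathcal G:R(g)\le M\}$, the assumptions are as follows.

- **(A1)** $\sup_{x,y}|g(x,y)|\le R(g)$ for all $g\in\mathcal G$.
- **(A2)** $w\in\mathcal G$.
- **(A3)** There are $A>0$ and $0<\gamma<2$ such that, for all $M\ge1$ and $0<\varepsilon\le M$, the class $\mathcal G_M$ is covered by at most $\exp(A(M/\varepsilon)^\gamma)$ brackets of width at most $\varepsilon$.

Condition (A3) is the entropy bound $O((M/\varepsilon)^\gamma)$ of [1] with its constant named. The boundedness of $w$, assumed separately in [1], follows from (A1) and (A2).

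In [1], condition (A1) is printed without the absolute value. We read it as a supremum-norm bound, like the corresponding condition (32) of [3]. The two readings agree for non-negative models. For signed models the literal reading makes the theorem false. The Methods section gives a counterexample and proves that the conclusion nevertheless holds for $\max(\hat w,0)$.

### Convergence bound

**Theorem 1** *Assume (A1)–(A3). There is a constant $K$, depending only on $A$ and $\gamma$, with the following property. If $n\ge2$ and $\lambda_n\ge Kn^{-2/(2+\gamma)}$, then every minimizer satisfies*

$$
\|\hat w-w\|_2^2\le 8\lambda_nR(w)^2
$$

*on an event of probability at least $1-KnR(w)\exp\big(-\lfloor n/2\rfloor^{\gamma/(2+\gamma)}\big)$.*

*In particular, if $\lambda_n\to0$ and $\lambda_n^{-1}=o(n^{2/(2+\gamma)})$, then*

$$
\|\hat w-w\|_2=O_p(\lambda_n^{1/2}).
$$

The last assertion is the theorem of [1]. It follows from the first because the condition on $\lambda_n$ holds for all large $n$ and the stated probability tends to one.

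## Discussion

Table 1 compares the proof with the standard approach, counting the work inside the results which that approach cites. We take [3, Section 3.4] as its representative for the statistical argument and [8, Section 6] for the underlying bracketing bound.

**Table 1: Ingredients of the standard and present proofs.**

| | Standard approach | Present proof |
|---|---|---|
| Tail estimate | Two-sided Bernstein inequality | One lower-tail estimate |
| Chain | Stopped pointwise by adaptive truncation | Plain telescoping sum |
| Truncation levels and remainders | At every scale | None |
| Peeling over the distance to the truth | Involved | Not involved |
| Final step | Case analysis with fractional powers | Addition of two inequalities |

The main saving comes from the sign of the increments. There is also a second saving. The distance $\|g-w\|_2$ enters only through the first link of the chain, where it appears squared and is absorbed by the expected excess loss. The remaining error is of order $M^2n^{-2/(2+\gamma)}$ on $\mathcal G_M$, and the penalty cancels it directly. What we retain from the standard approach is a sum over scales and a union bound over the size of the penalty.

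## Conclusion

We proved the LSMI convergence theorem under (A1)–(A3) by an elementary, self-contained argument. The model need not be convex or linear, and no supremum-norm entropy bound is required. The proof also permits $\lambda_n=Kn^{-2/(2+\gamma)}$, which gives the rate $n^{-1/(2+\gamma)}$ for the density ratio.

## Methods

### Notation

By a *kernel* we mean a measurable function $h(z,z')$ of two observations, not necessarily symmetric. Write

$$
\mu h=\mathbb E\,h(z_1,z_2),\qquad \|h\|^2=\mu(h^2),\qquad
Uh=\frac1{n(n-1)}\sum_{i\ne j}h(z_i,z_j),\qquad \Delta h=\mu h-Uh .
$$

For $n\ge2$, put

$$
m=\lfloor n/2\rfloor,\qquad \delta=m^{-1/(2+\gamma)},\qquad \tau=m\delta^2=\delta^{-\gamma}\ge1 .
$$

Since $n/3\le m\le n$, we have $1/n\le\delta^2\le3n^{-2/(2+\gamma)}$.

### A lower-tail estimate

**Lemma 1** *If $h\ge-1$ is a square-integrable kernel and $u>0$, then*

$$
\Pr\big(\Delta h>\|h\|^2+u/m\big)\le e^{-u}.
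$$

*Proof.* The quantity $mUh$ is the average, over all permutations $\pi$ of $\{1,\dots,n\}$, of the sums $\sum_{i=1}^m h(z_{\pi(2i-1)},z_{\pi(2i)})$. Each sum has independent terms. Jensen's inequality and the bound $e^{-v}\le1-v+v^2$ for $v\ge-1$ give

$$
\mathbb E\,e^{-mUh}\le(\mu e^{-h})^m\le\big(1-\mu h+\|h\|^2\big)^m\le e^{m(\|h\|^2-\mu h)}.
$$

Hence $\mathbb E\,e^{m(\Delta h-\|h\|^2)}\le1$, and Markov's inequality finishes the proof. ∎

The lemma requires no upper bound on $h$. If $h\ge0$, it therefore applies to $th$ for every $t>0$.

### Monotone chaining

**Lemma 2** *Let $0<\gamma<2$, and let $\mathcal F$ be a class of square-integrable kernels $f\ge-1$. Suppose that for each $0<\eta\le1$ there is a set $\mathcal L_\eta$ of at most $\exp(A\eta^{-\gamma})$ kernels such that every $f\in\mathcal F$ has some $l\in\mathcal L_\eta$ with $l\le f$ and $\|f-l\|\le\eta$. Then, on an event of probability at least $1-ce^{-\tau}$,*

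$$
\Delta f\le2\|f\|^2+C\delta^2\qquad\text{for all }f\in\mathcal F,
$$

*where $c$ and $C$ depend only on $A$ and $\gamma$.*

*Proof.* Let $\eta_k=2^{-k}\delta$ for $k\ge0$. For each $f$, fix lower approximations $l_k\in\mathcal L_{\eta_k}$ as in the hypothesis, and set

$$
f_k=\max(-1,l_0,\dots,l_k),\qquad h_0=f_0,\qquad h_k=f_k-f_{k-1}\quad(k\ge1).
$$

Then $-1\le f_0\le f_1\le\dots\le f$ and $\|f-f_k\|\le\eta_k$. For $k\ge1$ we have $0\le h_k\le f-f_{k-1}$. Consequently,

$$
\|h_0\|^2\le2\|f\|^2+2\delta^2,\qquad \|h_k\|^2\le4\cdot4^{-k}\delta^2\quad(k\ge1). \tag{1}
$$

The kernel $h_k$ is determined by $l_0,\dots,l_k$. As $f$ varies, it therefore ranges over a non-random set of cardinality at most

$$
\exp\Big(A\sum_{j=0}^k\eta_j^{-\gamma}\Big)\le\exp(B2^{k\gamma}\tau),\qquad B=\frac A{1-2^{-\gamma}}.
$$

Put $t_k=2^{k(1+\gamma/2)}$ and $\rho=2^{\gamma/2-1}<1$. We have $t_kh_k\ge-1$ for every $k$, because $t_0=1$ and the later increments are non-negative. Apply Lemma 1 to every possible $t_kh_k$ with $u=(B+1)2^{k\gamma}\tau$. The total probability of failure is at most

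$$
\sum_{k\ge0}\exp(-2^{k\gamma}\tau)\le ce^{-\tau},\qquad c=\sum_{k\ge0}\exp(1-2^{k\gamma})<\infty .
$$

Outside the failure event, dividing by $t_k$ and using $\tau/m=\delta^2$ gives

$$
\Delta h_k\le t_k\|h_k\|^2+(B+1)\rho^k\delta^2\qquad\text{for all }f\text{ and }k.
$$

Sum over $0\le k\le N$, using (1) and $t_k4^{-k}=\rho^k$. This yields

$$
\Delta f_N\le2\|f\|^2+C\delta^2,\qquad C=2+\frac{B+5}{1-\rho}.
$$

Finally, $Uf\ge Uf_N$ and $\mu f\le\mu f_N+\eta_N$, so $\Delta f\le\Delta f_N+\eta_N$. Let $N\to\infty$. ∎

### Proof of the convergence bound

Put $r=R(w)$. Since $0\le w\le r$ and $\iint wp_xp_y=1$, we have $r\ge1$. For $z=(x,y)$ and $z'=(x',y')$, define the excess loss of a bounded function $g$ by

$$
\ell_g(z,z')=\tfrac12(g^2-w^2)(x,y')-(g-w)(x,y).
$$

The pair $(x_1,y_2)$ has density $p_xp_y$, whereas $(x_1,y_1)$ has density $wp_xp_y$. Hence

$$
\mu\ell_g=\tfrac12\|g-w\|_2^2,\qquad \frac1{n^2}\sum_{i,j}\ell_g(z_i,z_j)=\hat J(g)-\hat J(w). \tag{2}
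$$

*Step 1: a fixed bound on the penalty.* Fix $M\ge r$, and let

$$
(Tv)(z,z')=M|v(x,y')|+|v(x,y)|.
$$

Since $w\le M$ and $M\ge1$, we have $\|Tv\|\le(M+\sqrt M)\|v\|_2\le2M\|v\|_2$. If $g$ and $a$ take values in $[-M,M]$, then

$$
|\ell_g|\le3M^2,\qquad |\ell_g-\ell_a|\le T(g-a),\qquad \|\ell_g\|\le2M\|g-w\|_2. \tag{3}
$$

The third bound follows from the second with $a=w$.

For $0<\eta\le1$, cover $\mathcal G_M$ by at most $\exp(A\eta^{-\gamma})$ brackets $[a,b]$ of width at most $M\eta$. By (A1), their endpoints may be clipped to $[-M,M]$. If $g\in[a,b]$, then (3) gives

$$
0\le\ell_g-\big(\ell_a-T(b-a)\big)\le2T(b-a),
$$

and the right side has norm at most $4M^2\eta$. Thus Lemma 2 applies to $\mathcal F=\{\ell_g/(32M^2):g\in\mathcal G_M\}$, with lower approximations $(\ell_a-T(b-a))/(32M^2)$. On an event $E_M$ of probability at least $1-ce^{-\tau}$, every $g\in\mathcal G_M$ satisfies

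$$
\Delta\ell_g\le\frac{\|\ell_g\|^2}{16M^2}+32CM^2\delta^2\le\tfrac14\|g-w\|_2^2+32CM^2\delta^2 .
$$

The diagonal has total weight $1/n$ in the average in (2). That average therefore differs from $U\ell_g$ by at most $6M^2/n\le6M^2\delta^2$. With $C_1=32C+6$, we conclude that on $E_M$,

$$
\tfrac14\|g-w\|_2^2\le\hat J(g)-\hat J(w)+C_1M^2\delta^2\qquad\text{for all }g\in\mathcal G_M. \tag{4}
$$

*Step 2: the minimizer.* Take $K=\max(12C_1,3c)$, so that $\lambda_n\ge4C_1\delta^2\ge1/n$. Let $E$ be the intersection of the events $E_M$ over the integers $M\in[r,3nr]$. Its probability is at least $1-Knre^{-\tau}$.

Put $s=R(\hat w)$. Comparing the objective at $\hat w$ and at $w$ gives

$$
\hat J(\hat w)-\hat J(w)\le\lambda_n(r^2-s^2). \tag{5}
$$

Since $\hat J(\hat w)\ge-s$ and $\hat J(w)\le r^2/2$, this implies

$$
s^2\le r^2+n(s+r^2/2)\le ns+nr^2 .
$$

Hence $s\le n+\sqrt n\,r\le2nr$. The integer $M=\lceil\max(r,s)\rceil$ therefore lies in $[r,3nr]$. It also satisfies $\hat w\in\mathcal G_M$ and $M^2\le4(r^2+s^2)$. On $E$, inequalities (4) and (5) give

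$$
\tfrac14\|\hat w-w\|_2^2\le\lambda_n(r^2-s^2)+\lambda_n(r^2+s^2)=2\lambda_nr^2 .
$$

This proves Theorem 1. ∎

### The absolute value in the penalty condition

This subsection is not needed for Theorem 1. Suppose that (A1) is weakened to $\sup g\le R(g)$, while (A2) and (A3) are kept.

*The bound holds for the positive part.* Write $g_+=\max(g,0)$. The class $\{g_+:g\in\mathcal G_M\}$ takes values in $[0,M]$ and is covered by the brackets $[a_+,b_+]$, which are no wider than $[a,b]$. Step 1 therefore gives (4) with $g_+$ in place of $g$. The bound on $s$ in Step 2 used only $\hat w\le s$ and $0\le w\le r$. Since $\hat J(\hat w_+)\le\hat J(\hat w)$, the conclusions of Theorem 1 hold for $\hat w_+$, with the same constants.

*The bound can fail for $\hat w$ itself.* Let $x$ and $y$ be independent and uniform on $[0,1]$, so that $w=1$. Choose disjoint intervals $I_k\subset[0,1]$ of length $4^{-k}$ for $k\ge1$. Let $\mathcal G=\{w,g_1,g_2,\dots\}$, where

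$$
g_k(x,y)=1-\frac{2^k}k\mathbf 1_{I_k}(x),\qquad R(g_k)=2-\frac1k,\qquad R(w)=2 .
$$

Then $\sup g\le R(g)$ on $\mathcal G$, and $\|g_k-w\|_2=1/k$. The bracket $[\inf_{k>N}g_k,\,1]$ contains $w$ and all $g_k$ with $k>N$, and its width is $(\sum_{k>N}k^{-2})^{1/2}\le N^{-1/2}$. Thus $1+\lceil\varepsilon^{-2}\rceil$ brackets of width at most $\varepsilon$ cover $\mathcal G$, and (A3) holds for every $\gamma\in(0,2)$.

For a function of $x$ alone,

$$
\hat J(g)=\frac1{2n}\sum_i(g(x_i)-1)^2-\frac12 .
$$

Let $k_*$ be the first index for which $I_{k_*}$ contains no $x_i$. Then $g_{k_*}$ has a strictly smaller penalized objective than $w$ and every $g_k$ with $k>k_*$. Hence minimizers exist, and all of them lie among $g_1,\dots,g_{k_*}$.

The interval $I_{\lceil\log_2n\rceil}$ contains no sample with probability at least $1-1/n$. On that event,

$$
\|\hat w-w\|_2\ge1/\lceil\log_2n\rceil .
$$

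The choice $\lambda_n=n^{-1/2}$ meets the conditions of the theorem, but the error is not $O_p(n^{-1/4})$.

### Relation to existing methods

*Penalized density-ratio estimation.* The closest detailed argument that we have compared with ours is the proof of Theorem 3(a) in [3]. It compares the objective at the estimator and at the truth, as we do in (5). It then applies Lemma 5.14 of [2] to two empirical processes and resolves the resulting inequality in four cases. Lemma 2 replaces the cited result here, and (4) removes the cases.

*Bracketing.* The $L_2$ bracketing theorem is due to Ossiander [6], and Pollard [7] gives a general treatment of adaptive truncation. Chaining and the nesting of brackets by running maxima are standard. For example, van de Geer and Lederer [8, Section 6.1] form the same increasing lower approximations and then truncate. The contribution of the present proof is to use the sign of their increments to omit that truncation. We are not aware of an earlier use of this observation.

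*Tail estimates and localization.* Lemma 1 combines two known devices: Hoeffding's permutation average for U-statistics [9, Section 5], and the exponential-moment bound for variables bounded below (see [10] for the non-negative case). Absorbing a variance term into the expected excess loss is also a familiar idea in least-squares theory; see [11, Chapter 11] and [12].
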